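# Total Completion Time with Incompatibility Cliques: Short Proofs for Identical and Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parallel machine scheduling in which the jobs are partitioned into cliques and a machine may receive at most one job from each clique. Jansen, Lassota, Maack and Pikies proved that minimizing the total completion time takes polynomial time on identical machines but is APX-hard on unrelated machines. We give short proofs of both halves of this theorem. On identical machines, we insert the $n$ jobs one at a time and change at most two machines per insertion. This is the classical edge coloring argument, and it takes $O(n^2)$ time. For the hardness, we reduce from bounded three-dimensional matching, turning triples into machines and elements into cliques. A matching can be read off any feasible schedule without first repairing the schedule. The reduction works for identical machines with clique-dependent assignment restrictions and any two fixed processing times $0<p_1<p_2$. The earlier APX-hardness theorem assumed $p_2<2p_1$.

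## 1 Introduction

Suppose that the customers of a computing center submit their jobs in groups. To limit the damage done by a breakdown, each customer asks that no two jobs of a group share a machine. The center wants to honor these requests while keeping the average completion time small. How hard this is depends on whether the machines are interchangeable, and our aim is to explain this as simply as possible.

**Problem.** There are $n$ jobs and $m$ machines, and the jobs are partitioned into *cliques*. A schedule is *feasible* if no machine receives two jobs of the same clique. Its *cost* is the sum $\sum C_j$ of the completion times. We consider three variants.

- In $P|\text{cliques}|\sum C_j$, job $j$ takes time $p(j)\ge 0$ on every machine.
- In $P|\text{cliques},M(k)|\sum C_j$, the jobs of clique $k$ are in addition confined to a given set $M(k)$ of machines.
- In $R|\text{cliques}|\sum C_j$, job $j$ takes time $p(j,i)\in\mathbb N\cup\{\infty\}$ on machine $i$. This contains the previous variant.

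Once the jobs are assigned, it is optimal for each machine to run its jobs without idle time, shortest first, with ties broken arbitrarily [7].

**Related Work.** Without cliques, the problem is solvable in polynomial time on identical machines [7] and on unrelated machines [4]. Incompatible jobs were studied for the makespan by Bodlaender, Jansen and Woeginger [3]. For cliques, also called bags, the makespan on identical machines admits approximation schemes [8, 9]. Chen and Hall [5] recently showed that it is strongly NP-hard even for three identical bags.

The closest work is that of Jansen, Lassota, Maack and Pikies [11], whose main theorem is the contrast between identical and unrelated machines for $\sum C_j$.

For identical machines, they obtain the running time $O(m^2n+mn^{5/2})$ [11, Theorem 3]. They pad every clique to size $m$ and divide an optimal unconstrained schedule into layers. They then repair the machines one by one, using Hall's theorem and a perfect matching computation for each.

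For the hardness, they show that $P|\text{cliques},M(k)|\sum C_j$ is APX-hard with processing times $p_1<p_2<2p_1$ [11, Theorem 12]. The reduction is from MAX 3SAT-6. It has a cycle of six machines per variable, three machines per clause, and pairs of jobs connecting the two. Before a truth assignment can be extracted, the schedule goes through two normalization steps. The second is a case analysis that uses the bound on $p_2/p_1$.

**Results and Methodology.** Theorems 2 and 4 below imply these two theorems of [11]. Table 1 also lists two by-products of the reduction. We do not revisit the parameterized algorithms or the remaining special cases of [11].

*Table 1. Overview. In our results, $0<p_1<p_2$ are arbitrary fixed integers.*

| Problem | In [11] | Here |
|---|---|---|
| $P\mid\text{cliques}\mid\sum C_j$ | $O(m^2n+mn^{5/2})$ | $O(n^2)$ |
| $P\mid\text{cliques},M(k)\mid\sum C_j$, times $p_1,p_2$ | APX-hard if $p_2<2p_1$ | APX-hard |
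| The same, with at most two jobs per clique | strongly NP-hard | no PTAS unless P = NP |
| $R\mid 2\text{ cliques}\mid\sum C_j$, times $p_1<p_2<p_3$ | strongly NP-hard | APX-hard, with $p_3$ depending on the instance |

In Section 2 we use the classical layers of the unconstrained problem [7], as does [11], and treat them as a second family of cliques. Li [15] also views layers as bags, for a different problem. All we then need is that a union of two matchings is bipartite. This removes the padding, Hall's theorem and the matching algorithm. The recoloring step is not new: it is a form of König's argument for coloring the edges of a bipartite graph [13].

The main simplification is the reduction in Section 3. It has one machine per triple, and jobs that occupy all but one of the triples containing a given element. Both devices are due to Lenstra, Shmoys and Tardos [14]. Hoogeveen, Schuurman and Woeginger [10] used bounded three-dimensional matching for other min-sum scheduling problems. Jobs tied to a single machine are standard (see, e.g., [16]), and cliques mixing a short and a long job already occur in [11].

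We arrange these ingredients so that all jobs outside one family have the same total completion time in *every* feasible schedule. The jobs of that family which start as early as possible then mark a matching. No variable gadgets, clause gadgets or normalization steps are needed. The only external result in this proof is the APX-hardness of the matching problem.

## 2 A Polynomial Time Algorithm for Identical Machines

We assume that each clique has at most $m$ jobs, since otherwise no feasible schedule exists. By discarding surplus machines, we may also assume $m\le n$.

Number the jobs so that $p(1)\ge\dots\ge p(n)$, and put job $j$ in *layer* $\lceil j/m\rceil$. Thus each layer also has at most $m$ jobs. Call an assignment of some of the jobs *proper* if no machine holds two jobs of one clique or two jobs of one layer.

**Algorithm 1.** Start with empty machines. For $j=1,\dots,n$:

1. Choose a machine $a$ with no job from the clique of $j$, and a machine $c$ with no job from the layer of $j$.
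2. If $a=c$, put $j$ on this machine.
3. Otherwise, let $U$ consist of $j$ and the jobs on $a$ and $c$. Join two jobs of $U$ by an edge if they share a clique or a layer. Find a 2-coloring of this graph, and assign one color class to $a$ and the other to $c$.

Finally, let each machine run its jobs in decreasing order of layer number.

**Lemma 1.** *Every step of Algorithm 1 can be carried out, and the assignment stays proper.*

*Proof.* The machines $a$ and $c$ exist because the clique and the layer of $j$ each contain at most $m-1$ other jobs. Step 2 clearly keeps the assignment proper.

In step 3, the set $U$ contains at most two jobs of any clique. Indeed, each of the two machines contributes at most one, and $a$ contributes none from the clique of $j$. Likewise, by the choice of $c$, it contains at most two jobs of any layer. So the graph is a union of two matchings. Every cycle alternates between them and is therefore even, so a 2-coloring exists. Two jobs of the same color share neither a clique nor a layer. ∎

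**Theorem 2.** *The problem $P|\text{cliques}|\sum C_j$ can be solved in $O(n^2)$ time. If each clique has at most $m$ jobs, the optimal cost is $\sum_j\lceil j/m\rceil\,p(j)$, the same as without cliques.*

*Proof.* Take any schedule without idle time, feasible or not. Let $q(j)$ be the position of $j$ on its machine counted from the end, the last job having position 1. The time $p(j)$ enters exactly $q(j)$ completion times, so the cost is $\sum_j q(j)p(j)$.

Each position occurs at most $m$ times, so the $j$-th smallest of $q(1),\dots,q(n)$ is at least $\lceil j/m\rceil$. The cost is smallest when longer jobs are paired with smaller positions. Hence
$$\sum_j q(j)\,p(j)\ \ge\ \sum_j\lceil j/m\rceil\,p(j).$$

By Lemma 1, the schedule of Algorithm 1 is feasible. The jobs following $j$ on its machine lie in distinct layers with numbers below $\lceil j/m\rceil$. Thus $q(j)\le\lceil j/m\rceil$, and the lower bound is attained.

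Each insertion takes $O(n)$ time. We find $a$, $c$ and $U$ by scanning the jobs and machines, the edges by bucketing $U$ by clique and by layer, and the coloring by a graph search. ∎

The proper assignments of all jobs are exactly the $m$-edge-colorings of the bipartite multigraph in which each job joins its clique to its layer. A bipartite multigraph with $n$ edges and maximum degree at most $m$ can be $m$-edge-colored in $O(n\log n)$ time [1]. So this running time is also available, at the price of a longer algorithm.

## 3 Hardness Results

An instance of MAX 3DM-3 consists of disjoint sets $X,Y,Z$ and a nonempty set $T\subseteq X\times Y\times Z$ of triples. For every element $e$, the set $T(e)$ of triples containing $e$ satisfies $1\le|T(e)|\le3$. A *matching* is a set of pairwise disjoint triples. The goal is to find a largest matching, and we denote its size by $\nu$.

**Lemma 3** (Kann [12]). *MAX 3DM-3 is APX-hard.*

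Every triple meets some triple of a largest matching, and each triple meets at most seven triples, itself included. Hence $|T|\le7\nu$.

We transfer APX-hardness by an *L-reduction* [2]. That is, we construct in polynomial time a feasible scheduling instance, and from each feasible schedule $S$ a matching $N(S)$, such that
$$\mathrm{OPT}\le\beta\nu\qquad\text{and}\qquad \nu-|N(S)|\le\gamma\,(\mathrm{cost}(S)-\mathrm{OPT}).\tag{1}$$
Here $\mathrm{OPT}$ is the optimal cost and $\beta,\gamma>0$ are constants.

**Theorem 4.** *For all fixed integers $0<p_1<p_2$, the problem $P|\text{cliques},M(k),p(j)\in\{p_1,p_2\}|\sum C_j$ is APX-hard, even with at most three jobs per clique. In particular, $R|\text{cliques}|\sum C_j$ is APX-hard.*

*Proof.* Call jobs of length $p_1$ *short* and jobs of length $p_2$ *long*. Put
$$\lambda=\min\{p_2,\,2p_1\},\qquad \varepsilon=\lambda-p_1>0.$$

*The instance.* Each triple $t\in T$ is a machine, and each $z\in Z$ has a *spare* machine $s_z$. Each element gives one clique, as in Table 2, and empty cliques are omitted. We speak accordingly of $X$-jobs, $Y$-jobs and $Z$-jobs.

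*Table 2. The cliques of the reduction.*

| Clique | Jobs | Allowed machines |
|---|---|---|
| $V_x$, $x\in X$ | $\lvert T(x)\rvert-1$ short | $T(x)$ |
| $V_y$, $y\in Y$ | one short and $\lvert T(y)\rvert-1$ long | $T(y)$ |
| $V_z$, $z\in Z$ | one long | $T(z)\cup\{s_z\}$ |

Each spare machine also carries *filler* jobs of total length $\lambda$: one long job if $p_2\le2p_1$, and two short jobs otherwise. Each filler is a clique by itself and is allowed only on its own spare machine.

*Only the $Z$-jobs matter.* Let $S$ be a feasible schedule. The clique $V_y$ has as many jobs as allowed machines. So each triple machine holds exactly one $Y$-job, together with at most one $X$-job and at most one $Z$-job. We may assume that they run in the order $X,Y,Z$, and that fillers precede $Z$-jobs, since these orders are shortest first.

Each $X$-job then ends at time $p_1$ and delays exactly one $Y$-job by $p_1$. The $Z$-jobs delay nothing. Therefore the completion times of the $X$-jobs, $Y$-jobs and fillers add up to a number $K$ that does not depend on $S$. Put
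$$A=K+|Z|(\lambda+p_2).$$

*From a schedule to a matching.* Call a triple machine *light* if its $Y$-job is short and it has no $X$-job. A $Z$-job starts at time $p_1$ on a light machine and at time $\lambda$ on a spare machine. On any other machine it waits for a long job or for two jobs, so it starts at time $\lambda$ or later.

Let $N(S)$ be the set of light machines that hold a $Z$-job. Summing the completion times gives
$$\mathrm{cost}(S)\ \ge\ A-\varepsilon\,|N(S)|.\tag{2}$$
Moreover, $N(S)$ is a matching, because two of its triples cannot share

- an element $x$, as $V_x$ leaves only one machine of $T(x)$ without an $X$-job;
- an element $y$, as $V_y$ has only one short job;
- an element $z$, as $V_z$ has only one job.

*From a matching to a schedule.* Take a matching of size $\nu$. For each of its triples $t=(x,y,z)$, put the short job of $V_y$ and the job of $V_z$ on $t$. Spread $V_x$ over $T(x)\setminus\{t\}$ and the long jobs of $V_y$ over $T(y)\setminus\{t\}$. Since the triples are disjoint, no clique is placed twice.

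Place the remaining cliques $V_x$ and $V_y$ in any feasible way, and put the remaining $Z$-jobs on their spare machines. Then $\nu$ of the $Z$-jobs start at time $p_1$ and the others at time $\lambda$, so the cost is $A-\varepsilon\nu$. By (2), no schedule is cheaper, and so
$$\mathrm{OPT}=A-\varepsilon\nu.\tag{3}$$

*The constants.* Subtracting (3) from (2) gives the second inequality of (1) with $\gamma=1/\varepsilon$. There are at most $2|T|$ machines. Each holds at most three jobs and so contributes at most $6p_2$ to the cost. Hence $\mathrm{OPT}\le12p_2|T|\le84p_2\nu$, which is the first inequality with $\beta=84p_2$. ∎

The same construction handles small cliques and few cliques. In [11] these cases are treated by further reductions from another satisfiability problem.

**Corollary 5.** *For all fixed integers $0<p_1<p_2$, the two-length problem of Theorem 4 is NP-hard to approximate within some constant factor greater than 1, even with at most two jobs per clique.*

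*Proof.* By Chlebík and Chlebíková [6], there is a constant $\delta>0$ such that finding a matching of size at least $(1-\delta)\nu$ is NP-hard, even if every element lies in exactly two triples. For such instances our cliques have at most two jobs. By (1), a schedule of cost at most $(1+\delta/(\beta\gamma))\,\mathrm{OPT}$ yields such a matching. ∎

**Corollary 6.** *For all fixed integers $0<p_1<p_2$, the problem $R|2\text{ cliques},\,p(j,i)\in\{p_1<p_2<p_3\}|\sum C_j$ is APX-hard when $p_3$ is part of the input. This holds even if $p_3$ is polynomially bounded.*

*Proof.* We modify the construction of Theorem 4. Give each spare machine one long filler, and use $\lambda=p_2$ in the definitions of $\varepsilon$ and $A$. Merge all $X$-jobs and $Z$-jobs into one clique, and all $Y$-jobs and fillers into the other. Each job keeps its length on the machines previously allowed for it, and takes time $p_3=A+1=O(|T|)$ elsewhere.

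A schedule that uses $p_3$ satisfies (2) with $N(S)=\emptyset$. Any other feasible schedule respects the old cliques and restrictions, so $N(S)$, defined as before, is a matching. No $Z$-job shares a machine with an $X$-job, so a $Z$-job that is not on a light machine starts at time $p_2=\lambda$. Thus (2) holds again.

The schedule built from a largest matching puts no $Z$-job together with an $X$-job, and it has exactly one $Y$-job or filler on each machine. It is therefore still feasible, and (3) and (1) follow as before. ∎

## 4 Open Problems

Our arguments leave two questions from [11] untouched. The first is the complexity of the problem on uniformly related machines. There, the weight of a position depends on the speed of its machine, so the exchanges of Algorithm 1 are no longer free.

The second is the approximability of $P|\text{cliques},M(k)|\sum C_j$. In our instances a machine holds at most three jobs, so any feasible assignment, run shortest first, costs at most twice the optimum. Ruling out larger approximation factors would require a different construction.
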